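# Three-point Secant methods for complex polynomials: convergence from almost every start and its cost in order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents an explicit rational modification of the Secant method that uses the three most recent points and one function evaluation per step. For every complex polynomial of degree at least three with simple roots, it is proved to converge, in exact arithmetic, from almost every complex starting triple, with order 1.618. A matching limit is proved for rational formulas that use only points and function values and are the same for all polynomials. If the order of such an n-point formula, measured by its one-step error, exceeds that of interpolation on n−1 points, then it has attracting cycles for an open set of complex polynomials in every large degree. Within this class, three is therefore the least number of points that combines order greater than one with convergence from almost every start, and 1.618 is the highest order at which three points can do so.

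## 1. Introduction

An iterative method for finding roots is expected to be fast near a root and to reach one from an arbitrary start. Newton's method meets the first requirement but not the second. For x³ − 2x + 2, a whole neighbourhood of 0 is attracted to the cycle 0, 1, 0, 1, … The Secant method, which has order 1.618 and needs no derivative, can also have attracting cycles (Garijo and Jarque, 2019).

Keeping more points raises the order at no cost in function evaluations (Traub, 1964; Sidi, 2008). Tiruneh (2019) derived a three-point Secant formula of order 1.84, which coincides with the rational interpolation step of Jarratt and Nudds (1965). He reported from real test problems that it almost always converges where the Newton and Secant methods oscillate or diverge. This raises the question of whether any three-point formula can be both this fast and almost always convergent.

For complex polynomials, questions of this kind go back to Smale (1985). McMullen (1987) proved that in degree four or more no rational one-point iteration converges for an open dense set of polynomials and starting points. Reinke, Schleicher and Stoll (2020) asked whether something similar holds in several variables, and showed that the Weierstrass method has attracting cycles. The Ehrlich–Aberth method is not generally convergent either (Grabbel, Srkalovic and Schleicher, 2026).

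McMullen's obstruction can be avoided by adding further ingredients. Shub and Smale (1986) used complex conjugation. Sumi (2021) gave Newton's method an independent random relaxation factor at each step and obtained almost sure convergence at a linear rate.

The present paper settles the three-point question in the complex plane. One fixed rational formula, without derivatives, conjugation or random numbers, converges from almost every start for all polynomials of degree at least three with simple roots. Its order is 1.618, and no rational three-point formula of higher order, in the sense defined below, has this property. The idea that noise destroys unwanted cycles is taken from Sumi's work. Here the noise is generated by the iterates themselves, so that independence is not available and a different proof is needed.

## 2. Method development

An *n-point formula* is a rational function Φ of 2n complex variables. It is applied to every polynomial f by the rule

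$$x_{k+n}=\Phi(x_k,\dots,x_{k+n-1},y_k,\dots,y_{k+n-1}),\qquad y_j=f(x_j). \tag{1}$$

It is *almost always convergent* if, for every polynomial of degree at least three with simple roots, the iterates converge to a root for Lebesgue almost every start in $\mathbb C^n$.

Order is measured by the error of one step, in the manner of Woźniakowski (1974). The formula *has order* $p>1$ if

$$x_j=r+a_j\varepsilon^{p^j}\ \ (0\le j<n)\quad\text{gives}\quad x_n=r+O(\varepsilon^{p^n})\ \text{ as }\varepsilon\to0^+. \tag{2}$$

This is required for almost every polynomial of each degree at least n, each of its roots r, and almost all $a_0,\dots,a_{n-1}$. Write $e_j=x_j-r$. The usual error equation of interpolation, $e_n=O(e_0\cdots e_{n-1})$, gives the order $\tau_n$, the positive root of $p^n=p^{n-1}+\dots+1$. Thus $\tau_1=1$, $\tau_2=1.618\ldots$ and $\tau_3=1.839\ldots$

The new method starts from the Secant slope and a damped Secant correction:

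$$D_k=f[x_{k-1},x_k]=\frac{y_k-y_{k-1}}{x_k-x_{k-1}},\qquad v_k=\frac{y_k}{D_k+y_k}. \tag{3}$$

The next point is

$$x_{k+1}=x_k-v_k-x_kv_k^2+t_kv_k^4. \tag{4}$$

The term $x_kv_k^2$ brings very large iterates back. The last term is a perturbation, whose coefficient follows the rule

$$t_{k+1}=L(t_k),\qquad L(t)=\frac{t^4-8t}{4t^3+4}. \tag{5}$$

This is a Lattès map (Milnor, 2006): the Weierstrass function with $\wp'^2=4\wp^3+4$ satisfies $\wp(2u)=L(\wp(u))$. The poles of ℘ are double and its zeros are simple.

The coefficient need not be stored. With $w_k=1/v_k$, Equation (4) reads

$$t_k=(x_{k+1}-x_k)w_k^4+w_k^3+x_kw_k^2. \tag{6}$$

Eliminating it gives the three-point formula

$$x_{k+1}=x_k-v_k-x_kv_k^2+v_k^4\,L\!\left(\frac{x_k-x_{k-1}+v_{k-1}+x_{k-1}v_{k-1}^2}{v_{k-1}^4}\right). \tag{7}$$

**Theorem 1.** *Formula (7) has order $\tau_2$. Let f be a complex polynomial of degree at least three with simple roots. For almost every $(x_0,x_1,x_2)\in\mathbb C^3$, all iterates are defined and converge to a root r, and*

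$$\frac{e_{k+1}}{e_ke_{k-1}}\to\frac{f''(r)}{2f'(r)}.$$

**Theorem 2.** *Let $n\ge2$, and let an n-point formula have order $p>\tau_{n-1}$ in the sense of (2). In every sufficiently large degree there is a nonempty open set of complex polynomials and starting points for which the iterates tend to a cycle of period greater than one.*

Consequently no two-point formula of order greater than one is almost always convergent, and the highest order of an almost always convergent three-point formula is exactly $(1+\sqrt5)/2$.

### *2.1 Proof of the order of convergence*

Let r be a simple root and $c_i=f^{(i)}(r)/i!$. When $x_{k-1},x_k\to r$, we have $v_k=y_k/D_k+O(e_k^2)$ and $v_k\sim e_k$. The error equation of the Secant method therefore gives

$$e_{k+1}=\left(\frac{c_2}{c_1}+o(1)\right)e_ke_{k-1}+O(e_k^2)+t_kv_k^4. \tag{8}$$

Take $p=\tau_2$, so that $p^2=p+1$, and choose $x_0,x_1,x_2$ as in (2). Equation (8) with $k=1$ gives

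$$t_1v_1^4=\big(a_2-a_0a_1c_2/c_1+o(1)\big)\varepsilon^{p^2}.$$

For almost all $a_j$, $|t_1|$ is thus of exact order $\varepsilon^{p^2-4p}$, which tends to infinity. Since $L(t)\sim t/4$ at infinity,

$$t_2v_2^4=O(\varepsilon^{5p^2-4p})=O(\varepsilon^{p^2+4}).$$

Equation (8) with $k=2$ now gives $e_3=O(\varepsilon^{p^2+p})=O(\varepsilon^{p^3})$, as required.

### *2.2 Proof of convergence from almost every start*

The iterates will be regarded as functions of one complex parameter. Around each parameter value we follow a disc on which no iterate has yet met a root. These discs shrink exponentially, and it will be shown that they cannot do so on a set of failures of positive area.

Multiplying f by a constant does not change (7), so let f be monic, of degree $d\ge3$.

**The step on the Riemann sphere.** Write $v_k=v(x_{k-1},x_k)$ and $x_{k+1}=S(x_{k-1},x_k,t_k)$. Call a pair $(a,b)$ *exceptional* if it is $(\infty,\infty)$ or consists of two different roots. In the finite plane, $f(b)$ and $f[a,b]$ vanish together only at exceptional pairs. For finite b we have $v(\infty,b)=0$. For finite a we have $1/v=1+1/b+O(b^{-2})$ as $b\to\infty$, so that

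$$S(a,\infty,t)=t+1. \tag{9}$$

Where $v=\infty$ and $t\ne0$, we have $S=\infty$. Hence v and S are holomorphic maps to the sphere wherever the pair is not exceptional and $t\ne0,\infty$.

**The parameter.** By (4) and (6), the triples $(x_0,x_1,x_2)$ and $(x_0,x_1,t_1)$ correspond birationally. The Jacobian of $(a,b,t)\mapsto(b,S,L(t))$ is not identically zero. So, outside countably many hypersurfaces, all iterates are defined and all $y_k$ and $t_k$ are nonzero.

By Fubini's theorem we may fix $x_0,x_1$ for which this holds for almost all $t_1$. Put

$$t_k=\wp(2^ku).$$

All iterates are then elliptic functions of u. Area on the period torus is normalized to one, and it is preserved by $u\mapsto2u$. The letters C and c denote positive constants depending only on $f,x_0,x_1$, and $\Delta(u,\rho)$ is the open disc with centre u and radius ρ.

Define

$$\omega_k=|y_k|+|D_k|,\qquad W_k=\log^+\frac1{\omega_k},\qquad h_k=\log^+\frac1{|y_k|},$$

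$$\mu_k=\min(|x_{k-1}|,|x_k|),\qquad T_k=\sum_{j\ge1}2^{-|j-k|/3}(1+|t_j|)^{2/3}.$$

Since $|\wp|^{2/3}$ is integrable, the integrals of the $T_k$ are bounded. Also

$$1+|t_j|\le2^{|j-k|/2}T_k^{3/2}. \tag{10}$$

A point is *near* a root if it lies within a quarter of the least distance between roots. Fix $\delta\in(0,1/e)$ so small that $\omega_k\le\delta$ forces $x_{k-1}$ and $x_k$ to be near two different roots. Whenever they are, $\omega_k$ is comparable to $|y_{k-1}|+|y_k|$.

**Lemma 1.**

*(a) If $\omega_{k+1}\le\delta$, then $\omega_k\le C(1+|t_k|)|y_k|$. In all cases $W_{k+1}\le W_k+\log(1+|t_k|)+C$.*

*(b) $\mu_{k+2}\le\max\{\mu_k/2,\ C(1+|t_k|+|t_{k+1}|)\}$.*

*(c) There is $\delta_1>0$ such that, if $|y_k|^2+|v_k|^2\le\delta_1/T_k$ for some k, the iterates converge as stated in Theorem 1.*

*Proof.* (a) Here $x_k$ is bounded and $|x_{k+1}-x_k|\ge c$, so (4) forces $|w_k|\le C(1+|t_k|)$. The first claim follows from $\omega_k\le(|w_k|+2)|y_k|$. Since $|y_k|\le C\omega_{k+1}$, the second follows too. It is trivial when $\omega_{k+1}>\delta$.

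(b) If $|x_j|$ is large and $|x_{j-1}|\le2|x_j|$, then $v_j=1+O(1/|x_j|)$ and so $|x_{j+1}|\le C(1+|t_j|)$. Suppose that $\mu_{k+2}$ exceeds the second term of the maximum. Taking $j=k+1$ and then $j=k$ gives $|x_k|>2|x_{k+1}|$ and $|x_{k-1}|>2|x_k|$. Thus $\mu_k>2\mu_{k+2}$.

(c) Put $\varepsilon^2=\delta_1/T_k$. By (10), $|t_{k+j}|(2^{-j}\varepsilon)^3\le\delta_1^{3/2}$ for $j\ge0$. Both $x_k$ and $x_{k+1}$ therefore lie within $C\varepsilon$ of one root. If $\delta_1$ is small, induction with (8) shows that each further step at least halves the error. Then $t_je_j^2\to0$ by (10). Equation (8) gives first $e_{j+1}/e_j\to0$ and then the stated limit. ∎

Since $\mu_1,\mu_2\le|x_1|$, part (b) implies

$$\mu_k\le C+C\max_{j<k}2^{-(k-j)/2}|t_j|\le CT_k^{3/2}. \tag{11}$$

Let B be the set of u for which the condition in (c) never holds. It must be shown that B has area zero. On B,

$$\frac1{|y_k|^2+|v_k|^2}\le CT_k,\qquad h_k\le W_k+CT_k. \tag{12}$$

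The second inequality follows from the first, because either $|y_k|\ge\omega_k/3$ or $|v_k|\le3|y_k|/\omega_k$.

**Averages.** Put

$$U_k=T_k+\log^+(1/|t_k|)+|W_{k+1}-W_k|\ \ge1.$$

The total decrease of the nonnegative sequence $W_k$ is at most $W_1$ plus its total increase. Lemma 1(a) therefore gives $\sum_{k\le K}\int U_k\le CK$.

Let $M_k(u)$ be the supremum of the means of $U_k$ over the discs $\Delta(u,\rho)$ with $\rho\le1$. After removing a null set from B, all iterates are defined there and $U_k\le M_k<\infty$. Let $\mathbb P_K$ be the uniform probability on pairs $(k,u)$ with $1\le k\le K$. The Hardy–Littlewood maximal inequality gives

$$\mathbb P_K\big(M_{k+j}(u)>s\big)\le C(1+j)/s\qquad(j\ge0). \tag{13}$$

**The discs.** Let $\rho_k(u)$ be the largest $\rho\le2^{-k}$ such that none of $y_1,\dots,y_k$ vanishes in $\Delta(u,\rho)$. It is a 1-Lipschitz function of u. Put $\ell_k=\log(\rho_k/\rho_{k+1})\ge0$. Since $\rho_1=1/2$,

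$$\ell_1+\dots+\ell_K\ge K\log2. \tag{14}$$

The main difficulty is that the iterates may jump for a long time between small neighbourhoods of different roots. This is controlled by the function

$$F_k=w_k^{4d}\,\frac{y_{k+1}}{y_k}=\frac1{y_k}\prod_{f(r)=0}\big((x_k-r)w_k^4-w_k^3-x_kw_k^2+t_k\big).$$

**Lemma 2.** *For each $\kappa<1$ there is $C_\kappa$ with the following property. Suppose that $u\in B$, that $y_{k-1}$ and $y_k$ have no zeros in $\Delta(u,\rho)$, and that $W_k(u)\ge C_\kappa M_k(u)$. Then on $\Delta(u,\kappa\rho)$ the functions $x_k$ and $w_k$ are holomorphic, and*

$$\log^+|w_k|+\log^+|F_k|\le C_\kappa U_k.$$

*Proof.* Put $W=W_k(u)$. At u we have $h_{k-1},h_k\ge W-C$, and $h_k\le2W$ by (12).

Schottky's theorem states that a holomorphic function g on the unit disc which omits 0 and 1 satisfies

$$\log|g(z)|\le\big(7+\log^+|g(0)|\big)\frac{1+|z|}{1-|z|}$$

(Ahlfors, 1973). By an automorphism of the disc, the points 0 and z may be exchanged. For $j=k-1,k$ and each root r, the holomorphic function $1/(x_j-r)$ omits two fixed finite values, because $d\ge3$. Hence $1+h_j$ varies by a bounded factor on $\Delta(u,\kappa\rho)$.

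If $C_\kappa$ is large, $x_{k-1}$ and $x_k$ therefore stay near two different roots on this disc, with $\omega_k\le\delta$ and $h_k=O(W_k)$. The implied constants may depend on κ. Now consider any point of the disc.

If $\omega_{k+1}\le\delta$, Lemma 1(a) gives

$$|w_k|\le\frac{\omega_k}{|y_k|}\le C(1+|t_k|),\qquad \left|\frac{y_{k+1}}{y_k}\right|\le C(1+|t_k|)\frac{\omega_{k+1}}{\omega_k},$$

and the bound follows.

If $\omega_{k+1}>\delta$, then $W_k\le CU_k$, and so $h_k=O(U_k)$. The bound follows from $|w_k|\le1/|y_k|$ and the product formula for $F_k$. ∎

**Lemma 3.** *For $u\in B$, the number N of zeros of $y_{k+1}$ in $\Delta(u,\rho_k(u)/4)$ is at most $CM$, where $M=M_k(u)+M_{k+1}(u)$.*

*Proof.* Write $\rho=\rho_k(u)$ and $W=W_k(u)$. We first show that $N\le C(W+M)$. Write $S=P/Q$ in lowest terms, and let α and β be its degrees in a and b. The function

$$\lambda(a,b,t)=\frac{|P|^2+|Q|^2}{(1+|a|^2)^\alpha(1+|b|^2)^\beta(1+|t|^2)}$$

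is real analytic on the product of three spheres. It vanishes only where S is indeterminate, hence only where the pair is exceptional or $t\in\{0,\infty\}$. By the Łojasiewicz inequality (Bierstone and Milman, 1988), it is at least a constant times a power of the distance to its zero set. So $\lambda_k=\lambda(x_{k-1},x_k,t_k)$ satisfies

$$-\log\lambda_k\le C\big(1+W_k+\log^+\mu_k+\big|\log|t_k|\big|\big).$$

Consider

$$\psi=\frac d2\log\lambda_k+\log\frac{|y_{k+1}|}{(1+|x_{k+1}|^2)^{d/2}}.$$

This is bounded above, and $\psi(u)\ge-C(W+M)$ by (11) and (12). It equals $\log\prod_r|P-rQ|$ minus $d/2$ times the logarithm of the denominator of λ.

The spherical derivatives of $x_{k-1}$ and $x_k$ are at most $C/\rho$ on $\Delta(u,\rho/2)$, by the theorems of Montel and Marty. The same holds for $t_k$, since $\rho\le2^{-k}$. Hence $\psi(u')+C|u'-u|^2/\rho^2$ is subharmonic there, with Riesz mass at least one at each zero of $y_{k+1}$. Jensen's formula gives $N\le C(W+M)$.

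It remains to treat the case in which $W/M$ exceeds a large constant. Lemma 2 then applies with $\kappa=1/2$. Every zero of $y_{k+1}$ in $\Delta(u,\rho/2)$ is a zero of $F_k$, and the mean of $\log^+|F_k|$ on this disc is at most $CM$.

At u we have $W_{k+1},W_{k+2}\ge W-M$, so $\omega_{k+1},\omega_{k+2}\le\delta$. Lemma 1(a) and Equation (6) give

$$|y_{k+1}|\ge\frac{c\,\omega_{k+1}}{1+|t_{k+1}|}\ge\frac{c\,|y_k|}{1+|t_{k+1}|},\qquad |w_k|\ge c\min(1,|t_k|).$$

Thus $\log|F_k(u)|\ge-CM$. The poles of $F_k$ lie at poles of $t_k$ and have order at most 2d. They contribute at most $C(1+\log^+|t_k(u)|)$ to Jensen's formula. Averaging that formula over radii between $3\rho/8$ and $\rho/2$ gives $N\le CM$. ∎

**Large values of $\ell_k$ are rare.** Fix k and $s\ge5$. Suppose that $u\in B$, $\ell_k(u)>s$ and $M_k(u)+M_{k+1}(u)\le e^s$. Then some zero a of $y_{k+1}$ satisfies

$$|u-a|<e^{-s}\rho_k(u)\le2e^{-s}\rho_k(a).$$

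By Lemma 3, $\Delta(a,\rho_k(a)/5)$ contains at most $Ce^s$ zeros of $y_{k+1}$.

Consider the discs $\Delta(a,\rho_k(a)/10)$ for all zeros a arising in this way. If several of them share a point, their centres lie in the double of the largest. They therefore overlap at most $Ce^s$ times, and $\sum\rho_k(a)^2\le Ce^s$ on the torus. The set of such u thus has area at most $Ce^{-s}$. Together with (13), this gives

$$\mathbb P_K(u\in B,\ \ell_k>s)\le Ce^{-s}\qquad(s>0). \tag{15}$$

**Lemma 4.** *Let $(k_\nu,u_\nu)$ be a sequence with $u_\nu\in B$. Suppose that the proportion of $\Delta(u_\nu,\rho_{k_\nu}(u_\nu))$ occupied by B tends to one, and that $M_{k_\nu+j}(u_\nu)$ is bounded in ν for each $j\ge0$. Then $\ell_{k_\nu}(u_\nu)\to0$.*

*Proof.* We may pass to subsequences freely. Write $k=k_\nu$ and $\rho=\rho_k(u_\nu)$, and regard all quantities as functions of z in the unit disc by putting $u=u_\nu+\rho z$. The integral of each $U_{k+j}$ over this disc is bounded.

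We may assume that $2^ku_\nu\to\zeta$ on the torus and $2^k\rho\to\eta\in[0,1]$. Then

$$t_{k+j}\to\theta_j(z)=\wp\big(2^j(\zeta+\eta z)\big),$$

and $\theta_j(0)\ne0,\infty$ by the bounds on $M_{k+j}$. By Montel's theorem we may assume that $x_{k-1}\to\xi_{-1}$ and $x_k\to\xi_0$ locally uniformly on the sphere. By Hurwitz's theorem, each limit either omits the roots or is a constant root. By (11), the two limits are not both infinite at $z=0$.

It suffices to prove that $\eta=0$ and that $y_{k+1}$ eventually has no zeros on each compact subset of the disc.

*Case 1: $\xi_{-1}$ and $\xi_0$ are not two different constant roots.* We construct holomorphic maps $\xi_j$ from the disc to the sphere such that $x_{k+j}\to\xi_j$ outside a countable set. Suppose that $(\xi_{j-1},\xi_j)$ has been constructed, is never a pair of different roots, and is not identically $(\infty,\infty)$. This holds for $j=0$.

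By (12), the density assumption and Fatou's lemma,

$$\int_{|z|<1}\frac{dA}{|f(\xi_j)|^2+|v(\xi_{j-1},\xi_j)|^2}<\infty.$$

If $\xi_j(z_0)$ were a root, both $f(\xi_j)$ and v would be $O(|z-z_0|)$, and the integral would diverge. So $\xi_j$ omits the roots.

Define $\xi_{j+1}=S(\xi_{j-1},\xi_j,\theta_j)$. The arguments meet the indeterminacy set of S only at isolated values of z, and $\xi_{j+1}$ extends across these because S is rational. If $\xi_j\equiv\infty$, then $\xi_{j+1}=\theta_j+1$ by (9). The induction therefore continues, and every $\xi_j$ with $j\ge0$ omits the roots.

Suppose that $\eta>0$. Choose $z_0$ at which $\xi_{-1}$ and $\xi_0$ are not both infinite, and such that $\zeta+\eta z_0$ is a nonzero point of odd order on the torus. Such points are dense, and the sequence $\theta_j(z_0)$ is bounded. The inequality of Lemma 1(b) passes to the limits, and holds for all z by continuity. Hence $\min(|\xi_{j-1}(z_0)|,|\xi_j(z_0)|)$ is bounded for even j.

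Let $j\to\infty$ through even values along which $\xi_{j+i}(z_0)\to b_i$ for $-1\le i\le3$. Then $b_{-1}$ and $b_0$ are not both infinite. The family $\{\xi_j\}$ is normal, so this convergence is uniform on the shrinking discs $\Delta(z_0,R2^{-j})$. Fix R so large that $\theta_j,\theta_{j+1},\theta_{j+2}$ take every value on these discs.

If $b_0,b_1,b_2$ were all finite, Equation (6) would show that $\theta_{j+1}$ has no pole there, because $f(\xi_{j+1})$ has no zero. So there is a first $i\in\{0,1,2\}$ with $b_i=\infty$, and $b_{i-1}$ is finite. Applying (9) at points where $\theta_{j+i}=1$ and where $\theta_{j+i}=2$ gives both $b_{i+1}=2$ and $b_{i+1}=3$. This contradiction shows that $\eta=0$.

Now $\theta_0$ is a finite nonzero constant. By (10), for $j<k$ the distance from $2^ju_\nu$ to the poles of ℘ is at least a fixed multiple of $2^{-(k-j)/4}$. On the disc, $2^ju$ varies only by $o(2^{-(k-j)})$. The first inequality in (11) therefore bounds $\mu_k$ uniformly on the disc. So $(\xi_{-1},\xi_0)$ is nowhere exceptional, and $x_{k+1}\to\xi_1$ locally uniformly. Since $\xi_1$ omits the roots, this finishes Case 1.

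*Case 2: $\xi_{-1}$ and $\xi_0$ are two different constant roots.* We prove the following statement for all $j\ge0$. On compact sets, $x_{k+j-1}$ and $x_{k+j}$ tend uniformly to two different roots $r_{j-1}$ and $r_j$, and $y_{k+j-1}$ and $y_{k+j}$ eventually have no zeros. This holds for $j=0$. The inductive step is the same for every j, and is written for $j=0$.

We have $W_k\to\infty$ locally uniformly. The integrals of $U_k$ and $U_{k+1}$ are bounded, so we may assume that $\omega_{k+1},\omega_{k+2}\to0$ almost everywhere. By Lemma 2, the subharmonic functions $\log^+|w_k|$ have locally bounded integrals. Hence we may assume that $w_k$ converges locally uniformly to a holomorphic function w.

For almost every z, all limit points of $x_{k+1}(z)$ are roots other than $r_0$. By (6) and the identity theorem, there is a root $r_1\ne r_0$ such that

$$\theta_0=(r_1-r_0)w^4+w^3+r_0w^2$$

throughout the disc. Thus $\theta_0$ has no poles. Also w has no zeros, since $\theta_0$ has no multiple zeros. It follows from (6) that $x_{k+1}\to r_1$ locally uniformly.

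Now $F_k$ is eventually holomorphic on compact sets, and it is locally bounded by Lemma 2. So we may assume that $y_{k+1}/y_k$ converges locally uniformly to a holomorphic function G. Suppose that $G(z_0)=0$, and put $b=r_1-r_0$. Near $z_0$, Equation (3) gives

$$v_{k+1}\to v=\frac{bG}{(1+b)G-1},\qquad v(z_0)=0.$$

Hence $x_{k+2}\to r_1-v-r_1v^2+\theta_1v^4$ away from the poles of $\theta_1$. These poles are double, so the limit function tends to $r_1$ as $z\to z_0$. But $\omega_{k+2}\to0$ requires it to be a root other than $r_1$ almost everywhere. So G has no zeros, and $y_{k+1}$ eventually has none on compact sets. This completes the inductive step.

The induction also shows that no $\theta_j$ has a pole in the unit disc, which forces $\eta=0$. ∎

**End of the proof of Theorem 1.** Fix $s>0$. Suppose that $\mathbb P_K(u\in B,\ \ell_k>s)\ge\varepsilon>0$ for infinitely many K. By (13) there is A such that, outside an event of probability $\varepsilon/2$, we have $M_{k+j}(u)\le A2^j$ for all $j\ge0$. For each ν, the Lebesgue density theorem shows that the probability that u lies in B, while B fills less than $1-1/\nu$ of $\Delta(u,\rho_k(u))$, tends to zero as $K\to\infty$. We can therefore choose a sequence satisfying the hypotheses of Lemma 4 with $\ell_{k_\nu}(u_\nu)>s$, a contradiction.

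So the probability in (15) tends to zero for each s. By (14), (15) and dominated convergence,

$$\operatorname{area}(B)\,\log2\le\int_0^\infty\mathbb P_K(u\in B,\ \ell_k>s)\,ds\longrightarrow0.$$

Thus B has area zero, and Lemma 1(c) completes the proof. ∎

### *2.3 Proof that the order cannot be improved*

Let Φ be an n-point formula with $n\ge2$, and denote its partial derivatives by subscripts. If $\Phi_{y_0}\not\equiv0$, put

$$\sigma=-\Phi_{x_0}/\Phi_{y_0}.$$

This is the slope along which the oldest data point can move without changing the next iterate. Theorem 2 follows from the next two lemmas.

**Lemma 5.** *If Φ has order $p>\tau_{n-1}$, then $\Phi_{y_0}\not\equiv0$ and σ depends on the newest value $y_{n-1}$.*

*Proof.* Put $b=1+p+\dots+p^{n-2}$ and $\gamma=p^{n-1}-b$. The hypothesis on p means that $\gamma>0$. Take $f=\sum_{i=1}^nc_i(x-r)^i$ and the points in (2), with parameters $\pi=(r,c_1,\dots,c_n,a_0,\dots,a_{n-1})$.

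The error $E=\Phi-r$ is a quotient of two finite sums of real powers of ε, whose coefficients are polynomials in π. Comparing lowest terms shows that, near a generic $\pi_0$ and for small ε, the denominator does not vanish and $E=O(\varepsilon^{p^n})$ uniformly. By Cauchy's estimate, the same bound holds for the derivatives of E with respect to π. Differentiating in $a_0$ gives

$$\Phi_{x_0}+f'(x_0)\Phi_{y_0}=O(\varepsilon^{p^n-1}).$$

Next keep the points fixed and replace f by $f+sq$, where $q=\prod_{j=1}^{n-1}(x-x_j)$. At $s=0$ the root moves with velocity $\dot r=-q(r)/c_1$, which has exact order $\varepsilon^{pb}$. Since $pb\ge p^{n-1}$, all the parameters π move with bounded velocity. Therefore

$$\Phi_{y_0}\,q(x_0)-\dot r=O(\varepsilon^{p^n}).$$

As $p^n>pb$, the derivative $\Phi_{y_0}$ has exact order $\varepsilon^{pb-n+1}$. Combining the two estimates gives, uniformly near $\pi_0$,

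$$\sigma=f'(x_0)+O(\varepsilon^{p\gamma+n-2}). \tag{16}$$

Finally choose $\gamma<\gamma'<p\gamma$. Keep the points fixed and add $\varepsilon^{\gamma'}\prod_{j=0}^{n-2}(x-x_j)$ to f. Among the arguments of Φ, only $y_{n-1}$ changes. The root moves by $O(\varepsilon^{\gamma'+b})=o(\varepsilon^{p^{n-1}})$, so π changes by $o(1)$ and (16) still applies. But $f'(x_0)$ changes by an amount of exact order $\varepsilon^{\gamma'+n-2}$, which exceeds the error in (16). Hence σ changes. ∎

The next proof treats the function values as controls. Its first step is the accessibility test of nonlinear control theory (Aranda-Bricaire, Kotta and Moog, 1996). Its last step, prescribing a cycle by Hermite interpolation, is a familiar device for the Newton and Secant methods.

**Lemma 6.** *If $\Phi_{y_0}\not\equiv0$ and σ depends on $y_{n-1}$, then the conclusion of Theorem 2 holds.*

*Proof. Step 1: the iteration can be steered.* Regard $x_0,\dots,x_{n-1},y_0,y_1,\dots$ as independent variables, and define the later $x_i$ by (1). Put

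$$z_k=(x_k,\dots,x_{k+n-1},y_k,\dots,y_{k+n-2}).$$

The step from $z_k$ to $z_{k+1}$ has the input $y_{k+n-1}$. Since Φ depends on $y_0$, induction shows that the entries of $z_k$ and all later inputs are algebraically independent. The entries of $z_k$ lie in the field $\mathcal K_k$ generated by $z_0$ and the first k inputs. By hypothesis, $\sigma_k=\sigma(z_k,y_{k+n-1})$ does not lie in $\mathcal K_k$.

Work over the field of all rational functions of the variables. Let $H_k$ be the intersection of the spans of the differentials $dz_0$ and $dz_k$. In the basis $dz_k$, this is the left kernel of the Jacobian $J_k$ of $z_k$ with respect to the first k inputs. It therefore has a basis with coefficients in $\mathcal K_k$.

Take a form in $H_{k+1}$ and substitute $dx_{k+n}=d\Phi$. The coefficient of $dy_{k+n-1}$ must vanish, so the form lies in $H_k$. Its coefficients of $(dx_k,dy_k)$ are a multiple of $(-\sigma_k,1)$.

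The spaces $H_k$ thus decrease, and they equal a fixed space H for $k\ge N$. Apply the preceding observation to a basis with coefficients in $\mathcal K_k$. Since $\sigma_k\notin\mathcal K_k$, no form of H involves $dx_k$ or $dy_k$ when written in the basis $dz_k$, for any $k\ge N$. If H contained a nonzero form, we could write it in the basis $dz_N$ and take for k the least index that occurs, which is a contradiction. So $H=0$, and $J_N$ has full rank $2n-1$.

*Step 2: variations.* A path of length m is a numerical solution $z_0,\dots,z_m$ of the recursion. Call it *good* if:

- its points $x_i$ are distinct;
- at every step Φ is regular and $\Phi_{y_0}\Phi_{y_{n-1}}\ne0$;
- every N consecutive steps have an input Jacobian of full rank.

Good paths form a nonempty Zariski open set. For the first condition, note that $x_i$ with $i\ge n$ depends on $y_{i-1}$, while earlier points do not.

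A *variation* is a solution $(\dot x_i,\dot y_i)$ of the linearized recursion. Along a good path, N steps suffice to steer any $\dot z_k$ to any prescribed value.

Let $m\ge2N$, and call an index i *interior* if $n\le i<m$. For each interior i there is a variation with $\dot z_0=\dot z_m=0$ and $\dot x_i\ne0$. If $i<N$, take $\dot y_{i-1}=1$ as the first nonzero input and then steer to zero. If $i\ge N$, steer to the value of $\dot z_i$ with $(\dot x_i,\dot y_i)=(1,\sigma_i)$ and all other entries zero. A zero input then gives $\dot z_{i+1}=0$.

Adding a generic combination of these variations shows that any $\dot z_0$ can be steered to $\dot z_m=0$ with all interior $\dot x_i$ nonzero.

*Step 3: a cycle.* Take $m=n(2N+n)$. On good paths the map to the endpoints $(z_0,z_m)$ is a submersion. By Chevalley's theorem, its image contains a nonempty Zariski open set. Hence there are $z,z'$ with good paths from z to z′ and from z′ to z.

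By Step 2, the second path can be perturbed with its endpoints fixed so that its interior points avoid the points of the first. Joining the paths gives a periodic solution $(x_i,y_i)$ with 2m distinct points $x_i$.

*Step 4: the slopes.* We choose numbers $s_i$ and impose $\dot y_i=s_i\dot x_i$. Start with arbitrary $s_0,\dots,s_{n-2}$. The slopes up to $s_{k+n-2}$ determine the linear map

$$A_k:(\dot x_0,\dots,\dot x_{n-1})\mapsto(\dot x_k,\dots,\dot x_{k+n-1}).$$

If $A_k\ne0$, follow a nonzero vector of its image. After fewer than n further steps with arbitrary slopes, either the vector is zero or its newest entry is nonzero. In the second case, steer it to zero in 2N steps as in Step 2. Define the new slopes by $s_i=\dot y_i/\dot x_i$, and choose them arbitrarily at the last $n-1$ indices, where both quantities vanish.

In either case the rank falls within $2N+n$ steps. So we can arrange that $A_m=0$. The remaining slopes on the cycle are arbitrary.

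In every degree at least 4m, Hermite interpolation gives a polynomial with $f(x_i)=y_i$ and $f'(x_i)=s_i$ on the cycle. For this polynomial, iteration (1) has a cycle of period 2m whose return map has derivative zero. The cycle is attracting, and it persists under small changes of f. ∎

## 3. Application examples

The examples below are consequences of the theorems. No numerical experiments are reported.

### *3.1 Convergent cases*

Tiruneh (2019) lists three polynomials on which Newton's method oscillates from certain starting points:

$$-x^4+3x^2+2,\qquad x^5-x+1,\qquad 0.5x^3-6x^2+21.5x-22.$$

All three have simple roots, as does $x^3-2x+2$. For each of them, formula (7) converges from almost every complex triple, with the same asymptotic error equation as the Secant method. The root reached may be non-real.

### *3.2 Divergent cases*

Table 1 applies the theorems to several rational formulas. Muller's method involves a square root and lies outside the class considered.

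Table 1. Order and convergence of rational formulas for complex polynomials.

| Method | Points n | Order | Limit $\tau_{n-1}$ | Almost always convergent |
|---|---|---|---|---|
| Secant | 2 | 1.618 | 1 | No |
| Three-point Secant (Tiruneh, 2019) | 3 | 1.839 | 1.618 | No |
| Inverse quadratic interpolation | 3 | 1.839 | 1.618 | No |
| Generalized Secant (Sidi, 2008) | n | $\tau_n$ | $\tau_{n-1}$ | No |
| Formula (7) | 3 | 1.618 | 1.618 | Yes |

The criterion of Lemma 6 can also be checked directly. Tiruneh's formula returns the zero of the Möbius function through the three data points. Its σ is the slope of that function at $x_0$:

$$\sigma=\frac{f[x_0,x_1]\,f[x_0,x_2]}{f[x_1,x_2]}.$$

This depends on $y_2$, so attracting cycles occur. Formula (7) uses the oldest point only through the first Secant slope. For it $\sigma=f[x_0,x_1]$, which does not depend on $y_2$.

## 4. Conclusion

A rational three-point formula has been developed that converges from almost every complex start, with order 1.618, for every polynomial of degree at least three with simple roots. No two-point formula of order greater than one has this property, and neither does any three-point formula of order greater than 1.618. A third point can thus be used to raise the order to 1.84 or to obtain convergence from almost every start, but not for both.

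The limit applies to rational formulas that are independent of the degree, with order understood as in Equation (2). The convergence theorem assumes exact arithmetic and gives a set of starts of full measure, which is not claimed to be open. It does not bound the number of steps before the fast phase begins, and it says nothing about real starting triples or multiple roots. For $n\ge4$, whether an almost always convergent n-point formula can attain the limit $\tau_{n-1}$ is left open.
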